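# Length-independent bounds for negative-cycle detection by the labeling method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the labeling method exposes a negative cycle when its operations are applied in an arbitrary order. The network has $n$ vertices, real arc lengths, and no loops or parallel arcs. Cherkassky and Goldberg proved that the parent graph is acyclic only finitely many times, and noted that their bound on the detection time must depend on the lengths. We show that the *number* of acyclic states has a bound independent of the lengths. This number is at most $n^{n/2}(\log n)^{O(n)}$, and it can be as large as $n^{n/2}2^{-O(n)}$. For the scanning method, the maximum number of scans that begin in an acyclic state is exactly $2^{n-1}$. We also determine the worst-case number of operations until the parent graph becomes permanently cyclic, up to a factor of $(\log n)^{O(n)}$ for labeling and $O(n^2)$ for scanning. Finally, we give a cycle detection strategy for any labeling algorithm that has constant amortized cost and stops within $n$ operations of the first parent cycle, even if that cycle disappears.

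**Key words.** algorithms – shortest paths – negative cycles – labeling method – worst-case analysis

## 1. Introduction

Given a network with real arc lengths and a source, the *negative cycle problem* asks for a negative cycle reachable from the source or for the shortest path distances. For $n$ vertices and $m$ arcs, the classical $O(nm)$ bound was first improved by Fineman [4], and Hair, Li, Li, and Zhang [6] have obtained a randomized $m^{1+o(1)}$ bound. The algorithms compared in computational studies [2,3] are variants of Ford's labeling method [5]. Most of them recognize a negative cycle by finding a cycle in the graph $G_p$ of parent pointers. This paper concerns that mechanism. It does not improve the running time of [6].

A cycle of $G_p$ may be destroyed before the algorithm looks for it. Cherkassky and Goldberg [3, Theorems 1 and 2] proved two theorems that address this difficulty for real lengths and every order of operations. If a negative cycle is reachable, then from some point on $G_p$ always has a cycle. Moreover, some distance label eventually falls below the length of every simple path to its vertex.

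Both theorems are qualitative. The proof of the first gives no bound. The proof of the second counts walks with $O(n^2C/\epsilon)$ arcs, where $C$ is the largest absolute arc length and $\epsilon$ is the smallest absolute length of a negative cycle. This count is in general exponential in $C/\epsilon$, and [3, Remark 1] observes that some dependence on the lengths is unavoidable.

More is known under additional assumptions. For integral lengths $O(n^2C)$ operations suffice. Polynomial bounds hold for orders organized in efficient passes [3], and sharper ones for a randomized order [1]. Without negative cycles, every finite label is the length of a simple path, which gives a length-independent bound at once. Exponential behavior in that case was studied by Johnson [7] and by Shier and Witzgall [8]. We know of no earlier length-independent bound for arbitrary orders in the presence of negative cycles.

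We strengthen both theorems of [3].

- In every execution, $G_p$ is acyclic after at most $n^{n/2}(\log n)^{O(n)}$ of the operations, whatever the lengths are. The constant $1/2$ in the exponent is optimal. For the scanning method the corresponding number of scans is at most $2^{n-1}$, and this value is attained.
- If a negative cycle is reachable, some label falls below $-(n-1)C$ within $n^{n/2}(\log n)^{O(n)}C/\epsilon$ operations, or within $3n^22^nC/\epsilon$ scans. From then on $G_p$ has a cycle. The linear dependence on $C/\epsilon$ and the leading terms in the exponents are simultaneously optimal.

We also show that searching a slightly larger graph in place of $G_p$ removes the effect of disappearing cycles at constant amortized cost.

Sections 2 and 3 give the definitions and the facts we need about the labeling method. Section 4 bounds the number of acyclic states, and Section 5 bounds the time of the last one. Section 6 gives the lower bounds. Section 7 discusses cycle detection strategies, and Section 8 contains concluding remarks.

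## 2. Definitions and notation

A *network* consists of a directed graph $G=(V,E)$ without loops or parallel arcs, a source $s$, and a length function $\ell:E\to\mathbf R$. Opposite arcs are allowed. We write $n=|V|\ge2$ and $m=|E|$, and $\deg(u)$ is the out-degree of $u$. The network is *infeasible* if a negative cycle is reachable from $s$. We let $C=\max_e|\ell(e)|$. In an infeasible network, $\epsilon$ is the smallest absolute length of a negative simple cycle. Thus $\epsilon\le nC$.

A *signed walk* may traverse arcs in either direction and may repeat them. Its length is the sum of $\ell(e)$ over the forward traversals minus the same sum over the backward traversals.

## 3. Labeling method

The method keeps a label $d(v)$ and a parent $p(v)$ for each vertex. At the start $d(s)=0$, the other labels are infinite, and no vertex has a parent. A labeling operation, or *step*, picks an arc $(u,v)$ with $d(u)+\ell(u,v)<d(v)$ and sets $d(v)=d(u)+\ell(u,v)$ and $p(v)=u$. We say that the step *uses* $(u,v)$ and *changes* $v$. An *execution* is any finite or infinite sequence of steps from the initial state, and $d_t$ denotes the labels after step $t$. The *parent graph* $G_p$ consists of the arcs $(p(v),v)$.

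In the *scanning method* the steps are grouped into scans. A scan of $u$ performs all applicable steps on arcs out of $u$. Only vertices with finite labels are scanned, and a vertex is scanned again only if it has changed since its previous scan.

**Lemma 1 ([3,11]).** *The following hold in every execution.*

1. *Every arc $(u,v)$ of $G_p$ satisfies $d(u)+\ell(u,v)\le d(v)$, and every cycle of $G_p$ is negative.*
2. *If $G_p$ is acyclic, then $s$ has never changed, and parent pointers lead from every vertex with a finite label to $s$.*
3. *If some $d(v)$ is less than the length of every simple path from $s$ to $v$, then $G_p$ has a cycle at that time and at all later times.*
4. *In an infeasible network some step is always applicable.*

An *interval* is a finite set of consecutive steps. A vertex is *active* in an interval if some step of the interval changes it, and *idle* otherwise. While $u$ is idle, each arc out of $u$ is used at most once.

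The next lemma lets us follow used arcs backward as well as forward.

**Lemma 2.** *Let $W$ be a signed walk from $w_0$ to $w_k$ whose $i$-th arc is used at step $t_i$, where $t_0\le t_1\le\dots\le t_k\le t$. Then $d_t(w_k)\le d_{t_0}(w_0)+\ell(W)$.*

*Proof.* Let $w_0,\dots,w_k$ be the vertices of $W$, and let $\ell_i$ be the signed length of its $i$-th arc. Immediately after step $t_i$ both ends of this arc have finite labels, and
$$d_{t_i}(w_i)=d_{t_i}(w_{i-1})+\ell_i\le d_{t_{i-1}}(w_{i-1})+\ell_i .$$
Combine these inequalities with $d_t(w_k)\le d_{t_k}(w_k)$. □

*Remark 1.* Labels need not be lengths of simple paths, even before the first parent cycle appears. Use the arcs $(s,v),(v,a),(a,u),(s,a),(u,v)$, of lengths $3,0,0,0,-1$, in this order. Then $G_p$ stays acyclic and $d(v)=2$, while the simple paths to $v$ have lengths $3$ and $-1$. So the usual counting argument for feasible networks does not apply.

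## 4. Acyclic parent graphs

In this section we prove our main result. Together with Lemma 1(4), it implies Theorem 1 of [3].

**Theorem 1.** *There is a function $B(n)=n^{n/2}(\log n)^{O(n)}$ with the following property. In every execution on a network with real lengths, the number of steps after which $G_p$ is acyclic is at most*
$$A=\big\lfloor\min\{B(n),\,(1+m/n)^n\}\big\rfloor .$$
*In every execution of the scanning method, at most $2^{n-1}$ scans begin with $G_p$ acyclic.*

We first prove the two simpler bounds. The bound $B(n)$ takes the rest of the section.

### 4.1. Anchored steps

Let $t$ be a step of an interval $I$. Just after step $t$, follow the parent pointers from the vertex that it changed. We call $t$ *anchored in $I$* if we reach a vertex that is idle in the part of $I$ up to and including $t$.

Similarly, consider a scan of $u$ in a run of consecutive scans. Just before this scan, follow the parent pointers from $u$. The scan is *anchored* in the run if we reach a vertex, possibly $u$ itself, that no earlier scan of the run has changed.

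An anchored step or scan remains anchored in every subinterval or subrun that contains it.

**Lemma 3.** *(i) If all arcs used in an interval have their tails in $U$, then the interval has at most $\prod_{u\in U}(1+\deg(u))-1$ anchored steps. (ii) A run in which at most $k$ distinct vertices are scanned has at most $2^k-1$ anchored scans.*

*Proof.* (i) We use induction on $|U|$, the case $U=\emptyset$ being trivial. Truncate the interval after its last anchored step. Let $z$ be the first idle vertex reached when we follow the pointers for this step. Then $z$ is the parent of an active vertex, so $z\in U$. At most $\deg(z)$ steps use arcs out of $z$. Deleting them leaves at most $\deg(z)+1$ intervals with tails in $U\setminus\{z\}$. If $X$ is the product over $U\setminus\{z\}$, the number of anchored steps is at most
$$\deg(z)+(\deg(z)+1)(X-1)=(\deg(z)+1)X-1 .$$

(ii) We use induction on $k$. Truncate the run after its last anchored scan, and let $z$ be the first unchanged vertex reached for this scan. Either $z$ is the vertex being scanned, or it is the parent of a vertex changed earlier in the run. In both cases $z$ is scanned in the run. It does not change before the last scan, so it is scanned exactly once. Deleting that scan leaves two runs, each scanning at most $k-1$ distinct vertices. The count is at most $1+2(2^{k-1}-1)$. □

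The main work is in the following lemma.

**Lemma 4.** *Every interval has at most $B(n)=n^{n/2}(\log n)^{O(n)}$ anchored steps.*

*Proof of Theorem 1 from Lemma 4.* Consider any finite initial interval of the execution. By Lemma 1(2), a step that leaves $G_p$ acyclic is anchored in it. Apply Lemmas 4 and 3(i), and note that $\prod_u(1+\deg(u))\le(1+m/n)^n$.

For scanning, consider an initial run that ends with a scan beginning in an acyclic state. The source does not change before that scan, so only the first scan is a scan of $s$. The remaining run scans at most $n-1$ distinct vertices, and each of its scans that begins in an acyclic state is anchored. Lemma 3(ii) gives a total of at most $1+(2^{n-1}-1)$. □

The proof of Lemma 3(i) pays a factor of up to $n$ for each vertex that becomes idle. We shall reduce this to about $\sqrt n$ on average. By Lemma 3(i) we may assume that $n$ exceeds a suitable absolute constant. Put
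$$L=\lceil\log_2n\rceil,\qquad \rho=\sqrt n\,L^4 .$$

### 4.2. A potential function

Let $E(I)$ be the set of arcs used in an interval $I$, and let $\alpha_I(z)$ be the number of them that enter $z$. A *zigzag* of $I$ from $z$ to $z'$ is a signed walk
$$z\leftarrow u_1\to w_1\leftarrow u_2\to w_2\leftarrow u_3\to z'$$
whose six arcs belong to $E(I)$. Vertices and arcs may repeat. Let $\beta_I(z,z')\le n^5$ be the number of such zigzags, and define
$$\Phi(I)=\sum_z\ln(1+\alpha_I(z))+\frac1n\sum_{z,z'}\ln(1+\beta_I(z,z')).$$
Then $0\le\Phi(I)\le7nL$, and no term increases when we pass to a subinterval.

We say that a subinterval $J$ is *close* to $I$ if $\Phi(I)-\Phi(J)\le L^3$ and at most $L$ vertices are active in $I$ but idle in $J$.

**Lemma 5.** *Let $J$ be close to $I$. For every $D\ge1$, at most $4L^3D$ arcs of $E(I)\setminus E(J)$ have a head $z$ with $\alpha_I(z)<2D$. Also,*
$$\sum_{z,z':\ \beta_I(z,z')>0}\left(1-\frac{\beta_J(z,z')}{\beta_I(z,z')}\right)\le2L^3n. \tag{1}$$

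*Proof.* If $0\le a'\le a$ and $a\ge1$, then
$$\ln\frac{1+a}{1+a'}\ge\frac{a-a'}{1+a}\ge\frac{a-a'}{2a}.$$
Apply this to the terms of $\Phi(I)-\Phi(J)$. Each arc in the first statement contributes at least $1/(4D)$ to the first sum. The second sum gives (1). □

### 4.3. Heavy vertices

Fix an interval $I$ and disjoint nonempty subintervals $J_1,\dots,J_M$, listed in order of time and all close to $I$. We call them *windows*. The *position* $\operatorname{pos}(t)$ of a step $t\in I$ is the number of windows that start at or before $t$. Thus the steps of $J_j$ have position $j$.

A *period* of a vertex $y$ is a maximal subinterval of $I$ in which $y$ is idle. For each period, count the distinct positions of its steps that use arcs out of $y$. Let $r(y)$ be the largest of these counts, or zero if there is no period. Then $r(y)<n$. We call $y$ *heavy* if $r(y)>\rho$.

**Lemma 6.** $\sum_{y\text{ heavy}}r(y)\le\rho^2$.

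*Proof.* Suppose the sum exceeds $\rho^2$. We shall find two closed signed walks, each longer than the absolute value of the length of the other.

*Items.* For a heavy $y$, choose a period with steps $t_1<\dots<t_r$, $r=r(y)$, that use arcs out of $y$ and have distinct positions. For each odd $j\le r-2$ form an *item*. It consists of the step $t_j$, the head of the arc used at that step, and the window $J_{\operatorname{pos}(t_j)+1}$. This window lies strictly between $t_j$ and $t_{j+2}$. The vertex $y$ has at least $r/3$ items, and their heads are distinct.

There is a power of two $D$ such that at least a $1/L$ fraction of these heads $z$ satisfy $D\le\alpha_I(z)<2D$. Keep $q$ such items, where $q\ge r/(6L)$ is a power of two, and discard the others. The pair $(D,q)$ takes at most $L^2$ values. Hence there is a set $Y$ of heavy vertices with a common pair $(D,q)$ such that
$$q\ge\frac{\rho}{6L}=\frac{\sqrt n\,L^3}{6},\qquad |Y|\,q\ge\frac{\rho^2}{6L^3}=\frac{nL^5}{6}. \tag{2}$$

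Fix one head for each $y\in Y$. Each of these heads has at least $D$ in-neighbors in $E(I)$. So some vertex $u$ is an in-neighbor of the fixed heads of at least $|Y|D/n$ members of $Y$. Let $Y'$ be the set of these members. Then
$$|Y'|\,q\ge DL^5/6. \tag{3}$$
If $z$ is a head of $y\in Y'$ and $z'$ is a head of $y'\in Y'$, then $I$ has a zigzag from $z$ to $z'$ with $(u_1,u_2,u_3)=(y,u,y')$.

*A random choice.* Independently for $i=1,2$, choose $y_i\in Y'$ uniformly, and choose a uniformly random set of 28 of its $q$ items. Order these items by time. Let $z_i$ and $z_i'$ be the heads of the first and last, and let $K_{i,1},\dots,K_{i,26}$ be the windows of the others. Next choose uniformly a zigzag $P_i$ of $I$ from $z_i$ to $z_i'$, and a zigzag $Q$ of $I$ from $z_1$ to $z_2$.

We claim that with positive probability the following holds for all $i$ and $j$:

(∗) $E(K_{i,j})$ contains the arcs of $P_1$, $P_2$, and $Q$, and the arcs $(y_{3-i},z_{3-i})$ and $(y_{3-i},z'_{3-i})$.

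Fix $i,j$ and write $K=K_{i,j}$. Given $y_i$, any $c$ prescribed distinct items all belong to its sample with probability at most $(28/q)^c$.

Consider one of the three zigzags, and condition on $y_1,y_2$. The window $K$ and the two ends of the zigzag are supplied by three sampled items, and those that come from the same sample are distinct. So any prescribed triple of items plays these roles with probability at most $(28/q)^3$. Given $K$ and the ends $z,z'$, the zigzag has an arc outside $E(K)$ with probability $1-\beta_K(z,z')/\beta_I(z,z')$. There are at most $q$ choices for the item supplying $K$, and distinct items of a vertex have distinct heads. By (1) and (2), the failure probability is at most
$$(28/q)^3\cdot q\cdot2L^3n=O(L^{-3}).$$

Now consider one of the two arcs out of $y_{3-i}$. It is independent of $K$, and it equals any prescribed arc with probability at most $28/(|Y'|q)$. By Lemma 5 and (3), it lies outside $E(K)$ with probability at most
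$$4L^3D\cdot\frac{28}{|Y'|q}=O(L^{-2}).$$
There are $52\cdot5$ failure events, so the claim holds for large $n$. Fix an outcome that satisfies (∗).

*The contradiction.* Let $\Gamma_i$ be the closed signed walk that follows $P_i$ from $z_i$ to $z_i'$ and returns through $y_i$. It has eight arcs, and
$$\ell(\Gamma_i)=\ell(P_i)-\ell(y_i,z_i')+\ell(y_i,z_i).$$
Form a signed walk $W$ from $z_1$ to $z_1'$ as follows. Follow $Q$, go around $\Gamma_2$ in a direction of nonpositive length, return along $Q$, and follow $P_1$. This walk has $6+8+6+6=26$ arcs, and $\ell(W)=\ell(P_1)-|\ell(\Gamma_2)|$. By (∗), its $j$-th arc is used in $K_{1,j}$.

Let $t<t'$ be the steps of the first and last sampled items of $y_1$. They lie in one period of $y_1$, during which its label has a constant value $\delta$. The windows $K_{1,1},\dots,K_{1,26}$ lie in this order strictly between $t$ and $t'$. Step $t'$ lowers the label of $z_1'$, so Lemma 2 gives
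$$\delta+\ell(y_1,z_1')<d_{t'-1}(z_1')\le d_t(z_1)+\ell(W)=\delta+\ell(y_1,z_1)+\ell(P_1)-|\ell(\Gamma_2)|.$$
That is, $\ell(\Gamma_1)>|\ell(\Gamma_2)|$. Exchanging the two samples and reversing $Q$ gives $\ell(\Gamma_2)>|\ell(\Gamma_1)|$, a contradiction. □

### 4.4. Counting windows

We keep the setting of Section 4.3.

**Lemma 7.** *If every window ends with a step anchored in $I$, then $M\le2n^2(3L\rho)^{L+1}$.*

*Proof.* Fix a window $J_j$ and let $t$ be its last step. Just after $t$, follow the pointers from the vertex changed at $t$ until the first vertex $v_0$ that is idle in $I$ up to $t$. This traces a simple path of $G_p$. Starting at $v_0$, let $v_0,v_1,\dots,v_k$ be the part of this path that ends at its first vertex active in $J_j$. The vertices $v_1,\dots,v_{k-1}$ are active in $I$ and idle in $J_j$. Hence $1\le k\le L+1$.

For $1\le i\le k$, let $\tau_i\in I$ be the last step up to $t$ that changes $v_i$. It uses $(v_{i-1},v_i)$. Call $i$ a *record* if $\tau_i=\max\{\tau_1,\dots,\tau_i\}$. Put
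$$\pi_0=0,\qquad \pi_i=\operatorname{pos}(\max\{\tau_1,\dots,\tau_i\}).$$
Then $\pi_k=j$, and $\pi_i<j$ for $i<k$.

The vertex $v_{i-1}$ is idle after $\tau_{i-1}$ and through $t$; for $i=1$, it is idle from the start of $I$ through $t$. This gives the following property.

(∗∗) The window $J_{\pi_{i-1}+1}$ lies in a period of $v_{i-1}$. If $i$ is a record, then $\tau_i$ lies in the same period.

So for $i\ge2$, the value $\pi_{i-1}$ leaves at most $L$ possibilities for $v_{i-1}$, because $J_{\pi_{i-1}+1}$ is close to $I$. If $i$ is a record, then $\pi_{i-1}$ and $v_{i-1}$ leave at most $r(v_{i-1})$ possibilities for $\pi_i$. Together with $v_i$, they determine $\tau_i$.

Let $N_i$ be the number of values taken by $\pi_i$ over all windows whose path has $k\ge i$. By the preceding paragraph, $N_1\le n^2$ and $N_2\le(1+Ln)N_1$. For $i\ge3$ there are four cases.

1. If $i$ is not a record, then $\pi_i=\pi_{i-1}$. This gives at most $N_{i-1}$ values.
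2. If $i$ is a record and $v_{i-1}$ is not heavy, we get at most $L\rho N_{i-1}$ values.
3. Suppose $i$ is a record, $v_{i-1}$ is heavy, and $i-1$ is not a record. Then $\pi_{i-1}=\pi_{i-2}$. Summing $r(v_{i-1})$ over all heavy vertices, Lemma 6 gives at most $\rho^2N_{i-2}$ values.
4. Suppose $i$ and $i-1$ are records and $v_{i-1}$ is heavy. There are at most $LN_{i-2}$ choices of $(\pi_{i-2},v_{i-2})$. Such a choice and $v_{i-1}$ determine $\pi_{i-1}$, and leave at most $r(v_{i-1})$ values of $\pi_i$. Lemma 6 gives at most $L\rho^2N_{i-2}$ values.

Thus $N_i\le2L\rho N_{i-1}+2L\rho^2N_{i-2}$. Since $\rho^2\ge n$, induction gives $N_i\le n^2(3L\rho)^i$. Finally, $M\le N_1+\dots+N_{L+1}$. □

*Proof of Lemma 4.* Let $M=\lfloor2n^2(3L\rho)^{L+1}\rfloor+1$. Suppose an interval $I$ has at least $M^h$ anchored steps, where $h\ge1$. Choose $M$ disjoint subintervals, each containing $M^{h-1}$ of these steps and ending with one of them. By Lemma 7, one of the subintervals is not close to $I$. It has at least $M^{h-1}$ steps anchored in it, so the argument can be applied $h$ times in succession.

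Each application lowers the number of active vertices by at least $L+1$, or lowers $\Phi$ by more than $L^3$. Neither quantity ever rises. Therefore
$$h\le\frac n{L+1}+\frac{7n}{L^2}.$$
Also $\log_2M=(L+1)\big(\tfrac12\log_2n+O(\log L)\big)$. The binary logarithm of the number of anchored steps is thus at most
$$\left(\frac n{L+1}+\frac{7n}{L^2}+1\right)\log_2M=\frac n2\log_2n+O(n\log\log n).\qquad\square$$

## 5. Permanent cycles

Lemmas 3 and 4 apply to intervals anywhere in an execution. We use this to make Theorem 2 of [3] quantitative.

**Theorem 2.** *Consider an execution on an infeasible network, and let $A$ be as in Theorem 1. Once it has made at least $3n^2(A+1)C/\epsilon$ steps, some label is less than $-(n-1)C$, and $G_p$ has a cycle from then on. For the scanning method, the same holds after $3n^22^nC/\epsilon$ scans.*

Define the *drop* of a vertex as its first finite label minus its current label, or zero if its label is infinite. Let $\Delta$ be the sum of all drops. It never decreases.

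**Lemma 8.** *If $G_p$ has a cycle at the end of an interval and all vertices of the cycle are active in the interval, then $\Delta$ grows by at least $\epsilon$ during the interval.*

*Proof.* Let $\Gamma$ be the cycle and $t$ the last step. For $v$ on $\Gamma$, let $\tau(v)$ be the last step of the interval that changes $v$. Each arc $(u,v)$ of $\Gamma$ satisfies $\ell(u,v)=d_t(v)-d_{\tau(v)}(u)$. By Lemma 1(1),
$$\epsilon\le-\ell(\Gamma)=\sum_{(u,v)\in\Gamma}\big(d_{\tau(v)}(u)-d_t(u)\big).$$
The term for $(u,v)$ is at most the growth of the drop of $u$ during the interval. □

*Proof of Theorem 2.* By Lemmas 3(i) and 4, an interval of $A+1$ steps contains a step that is not anchored in it. At that step the pointers lead only through vertices already changed in the interval. All such vertices have parents, so the pointers lead into a cycle of them. By Lemma 8, $\Delta$ grows by at least $\epsilon$ in the interval. By Lemma 3(ii), the same holds for each run of $2^n$ scans.

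Since $n^2C/\epsilon\ge n$, we have $\lfloor3n^2C/\epsilon\rfloor>2n^2C/\epsilon$. After the stated number of steps or scans, $\Delta>2n^2C$, so some vertex has drop greater than $2nC$. By induction, the $i$-th vertex to receive a finite label receives one of at most $(i-1)C$. Hence some label is now below $-(n-1)C$. Lemma 1(3) completes the proof. □

## 6. Lower bounds

Next we show that Theorems 1 and 2 are nearly tight.

**Theorem 3.** *Let $n\ge6$ and $k=\lfloor n/2\rfloor-2$, so that $k!=n^{n/2}2^{-O(n)}$. Each of the following occurs in some execution on some infeasible network with $n$ vertices.*

1. *$G_p$ passes from acyclic to cyclic $k!$ times.*
2. *Exactly $2^{n-1}$ scans begin with $G_p$ acyclic.*
3. *For any prescribed $\epsilon\in(0,1]$, with $C=1$, $G_p$ is acyclic at a moment when at least $k!\lfloor1/\epsilon\rfloor$ steps have been made.*
4. *For any prescribed $\epsilon\in(0,1]$, with $C=1$, $G_p$ is acyclic at a moment when at least $2^{n-4}\lfloor1/\epsilon\rfloor$ scans have been made.*

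We use two counters, both without negative cycles and without arcs entering their source. The second is a binary counter of the kind introduced by Johnson [7].

*The labeling counter.* The vertices are $x_0,\dots,x_k$ and $y_1,\dots,y_k$, with source $x_0$. For $1\le i,j\le k$ there is an arc $(x_{i-1},y_j)$ of length $j(k+1)^{-i}$ and an arc $(y_j,x_i)$ of length zero.

Visit the nonempty sequences $(j_1,\dots,j_i)$ of distinct indices in depth-first order, trying larger indices first. On visiting a sequence, use $(x_{i-1},y_{j_i})$ and then $(y_{j_i},x_i)$. The vertices of the path $x_0,y_{j_1},x_1,\dots,y_{j_i},x_i$ do not change while the extensions of the sequence are visited. Hence both steps assign the number $0.j_1\dots j_i$, written in base $k+1$.

If two different sequences change the same vertex, neither is a prefix of the other, and so the later one assigns a smaller number. All steps are therefore applicable. No step changes an ancestor of the tail of its arc, so $G_p$ stays acyclic. All assigned labels lie in $(0,1)$. The vertex $x_k$ receives $k!$ labels, and consecutive ones differ by at least $(k+1)^{-k}$.

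*The scanning counter.* The vertices are $v_0,\dots,v_h$, with source $v_0$. For all $i<j$ there is an arc $(v_i,v_j)$ of length $-2^{-i-1}$. The procedure $S(i)$ scans $v_i$ and then calls $S(h),S(h-1),\dots,S(i+1)$.

The call $S(0)$ makes $2^h$ scans. A scan made when the set of indices on the call stack is $T$ offers all higher-indexed vertices the label $-\sum_{i\in T}2^{-i-1}$. These values lie in $(-1,0)$ and fall by $2^{-h-1}$ from each scan to the next. So every offer is accepted and every scan is allowed. The labels of $v_h$ are distinct multiples of $2^{-h}$. The last is $-1+2^{-h}$, and the final scan is the only scan of $v_h$ with that label.

*Proof of Theorem 3.* We add isolated vertices where necessary.

(1) Add vertices $a,b$ to the labeling counter. Add arcs $(x_k,a)$ and $(a,b)$ of length zero, and an arc $(b,a)$ of length $-(k+1)^{-k}/2$. After each change of $x_k$, use these three arcs in order. The gaps between the labels of $x_k$ make all three steps applicable. The first leaves $G_p$ acyclic and the third creates a cycle.

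(2) Take the scanning counter with $h=n-1$, and add an arc $(v_h,v_0)$ of length $1-2^{-h}-2^{-h-1}$. The network becomes infeasible, and only the final scan of $S(0)$ uses the new arc.

(3), (4) Take the labeling counter for (3), and the scanning counter with $h=n-4$ for (4). Multiply its lengths by $\epsilon$ and call its source $a$. Add the source $s$, vertices $b,c$, and arcs with lengths
$$\ell(s,a)=1,\qquad \ell(s,c)=\ell(c,b)=\ell(a,b)=0,\qquad \ell(b,a)=-\epsilon .$$
The only negative simple cycle is the one on $a$ and $b$.

Scan $s$, and then perform $\lfloor1/\epsilon\rfloor$ rounds. A round uses $(a,b)$, runs the counter, and uses $(b,a)$. In the scanning case, $(a,b)$ is used by the scan of $a$ that starts the counter, and $(b,a)$ by a scan of $b$. The labels assigned by one run of the counter span less than $\epsilon$, and each round lowers $d(a)$ by $\epsilon$. So each run repeats all steps of the previous one.

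After the last round $d(b)\ge\epsilon$. A scan of $c$ now makes $c$ the parent of $b$ and leaves $G_p$ acyclic. □

## 7. Cycle detection strategies

Our results separate two strategies surveyed in [3]. The *distance lower bound* strategy waits until $d(s)<0$ or some label falls below $-(n-1)C$. By Theorem 3(3) and Lemma 1(3), its stopping time is not bounded by any function of $n$. The *amortized search* strategy inspects $G_p$ periodically, say after every $n$ steps. By Theorem 1, it stops within $A+1$ inspections, for every labeling algorithm and all real lengths.

Amortized search can still be very late. In the network of Theorem 3(3) with $\epsilon=1$, use $(s,a),(a,b),(b,a),(s,c),(c,b)$ and then run the counter. A cycle exists after the third step, but no inspection succeeds for at least $k!$ steps. Immediate detection avoids this delay. It can be obtained by subtree disassembly [10], which alters the course of the algorithm, or by dynamic trees [9] at $O(\log n)$ time per step. A delay of fewer than $n$ steps can be guaranteed with neither drawback.

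**Theorem 4.** *Any labeling algorithm can be monitored, without changing its sequence of steps, in $O(n)$ space and $O(1)$ amortized time per step after $O(n)$ initialization. The monitor reports only negative cycles. If $G_p$ has a cycle after step $t$, the monitor reports a negative cycle before step $t+n$.*

*Proof.* Divide the execution into batches of $n$ steps. For each batch we build a *history graph* $H$. Each node $x$ of $H$ represents a vertex of $G$ together with a value $d(x)$ of its label.

Initially $H$ is a copy of $G_p$, with one *current* node for each vertex that has a finite label. When a step uses $(u,v)$, create a new current node for $v$. Add an arc of length $\ell(u,v)$ to it from the current node of $u$. If $v$ had a current node before the step, also add a *replacement arc* of length zero from the new node to that node. At the end of the batch, $H$ has $O(n)$ nodes and arcs, and we search it for a cycle.

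Suppose $(u,v)$ is an arc of $G_p$ at some moment of the batch. The node of $v$ that is current at that moment has an arc from some node of $u$. This node can be reached by replacement arcs from the node of $u$ that is current at that moment. Hence a cycle of $G_p$ at any moment yields a cycle of $H$. Nothing is deleted from $H$ during the batch, so the search finds a cycle.

Conversely, every arc $(x,x')$ of $H$ has length at most $d(x')-d(x)$, by construction and Lemma 1(1). The inequality is strict for replacement arcs, so a cycle containing one is negative. A cycle without replacement arcs cannot contain a node created during the batch, because the latest such node on it would have no outgoing arc on the cycle. It is therefore a cycle of the initial copy of $G_p$, and is again negative.

Contracting the replacement arcs turns the cycle found into a negative closed walk of $G$ with $O(n)$ arcs. In $O(n)$ time we split this walk into simple cycles and report a negative one. □

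## 8. Concluding remarks

The time at which the parent graph is last acyclic can grow linearly in $C/\epsilon$, but the number of acyclic states is bounded by a function of $n$ alone. Its maximum is $n^{(1/2+o(1))n}$ for labeling. For scanning, the maximum number of scans that begin in such a state is exactly $2^{n-1}$.

Three gaps remain. For labeling, our upper and lower bounds differ by a factor of $(\log n)^{O(n)}$. For scanning, the bounds of Theorems 2 and 3(4) differ by a factor of $O(n^2)$. For sparse networks we have only the bound $(1+m/n)^n$, and we do not know whether the argument of Section 4 can be adapted to halve its exponent in the presence of negative cycles.

We have not tested the history graph search experimentally. A comparison with subtree disassembly on the problem families of [2,3] would be of interest.
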